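\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includefoot]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}

\begin{document}
\title{Signal recovery from a few discrete measurements of its high-order spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bendory, Edidin and Kreymer proved that $N+1$ generic linear measurements of the $q$-th order spectrum, $q\ge3$, determine a generic signal in $\C^N$ up to symmetries. Genericity arguments give no guarantee when the measurements must come from a prescribed finite set. We prove that, for large $N$, the count $N+1$ remains valid for matrices with independent entries from any non-constant distribution, such as random signs, with exponentially small failure probability. We also prove that $N+O(N/\log N)$ random entries of the $q$-th autocorrelation suffice. This confirms, with the optimal leading constant, a conjecture of the same authors in the case of cyclic multi-reference alignment. For random entries of the spectrum itself their conjectured bound $O(N)$ is false: the sharp threshold is $(N/q)\log N$.
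\end{abstract}

\section{Introduction}
Fix $q\ge3$ and write $G=\Z_N$. The $q$-th order spectrum of a signal $x\in\C^N$ with discrete Fourier transform $\hat x$ is
\[
M_q(x)[k]=\hat x[k_1]\cdots\hat x[k_q],\qquad k\in\cK:=\{k\in G^q:k_1+\dots+k_q=0\}.
\]
The cases $q=3,4$ are the bispectrum and the trispectrum. In the time domain, the same information is carried by the autocorrelation
\[
a_q(x)[p]=\frac1N\sum_{n\in G}x[n+p_1]\cdots x[n+p_q],\qquad p\in\cP:=G^q/\{(n,\dots,n):n\in G\}.
\]
Both arrays have $R=N^{q-1}$ entries. Both are invariant under the group $\Sigma$ generated by circular shifts and by multiplication by $q$-th roots of unity. We call a list of linear measurements of these arrays \emph{identifying} if, for every $x$ outside a proper algebraic subset of $\C^N$, each signal with the same measurements as $x$ lies in $\Sigma x$. Such a list also determines the orbit of almost every real signal.

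Bendory, Edidin and Kreymer~\cite[Theorem 1.1]{BEK} showed that $AM_q(x)$ is identifying for almost every $A\in\C^{K\times R}$ with $K\ge N+1$. Their exceptional set has measure zero, but it might contain every sign matrix and every sampling matrix. Our first result keeps the count $N+1$ and removes the need for a continuous distribution. Below, $c,C>0$ depend only on $q$, and $N$ is sufficiently large in terms of $q$.

\begin{thm}\label{thm:A}
Let $A\in\C^{K\times R}$, $K\ge N+1$, have independent entries, none of which takes any single value with probability greater than $\rho$. Then $AM_q(x)$ is identifying with probability at least
\[
1-\exp(N^{1-c})\,\rho^{\,cN^{q-2}} .
\]
\end{thm}

For large $N$, the theorem of~\cite{BEK} follows from the case $\rho=0$. The case $\rho=1/2$ reads as follows.

\begin{cor}
For all but an $\exp(-\Omega(N^{q-2}))$ fraction of the matrices $A\in\{\pm1\}^{(N+1)\times R}$, a generic signal is determined by $AM_q(x)$ up to symmetries. The same holds for $\{0,1\}$ matrices.
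\end{cor}

In our second result each measurement is a single entry of the autocorrelation. Since fewer than $N$ measurements are never identifying, the leading term in part (a) is optimal.

\begin{thm}\label{thm:B}
\textup{(a)} If $K\ge N+CN/\log N$, then $K$ independent uniformly random entries of $a_q(x)$ are identifying with probability at least $1-\exp(-cN/\log N)$.

\textup{(b)} Let $\varpi$ be the least prime factor of $N$. Every set of $\delta R$ entries of $a_q(x)$ with $\delta\ge N^{-c}$ and $\delta^2>1/\varpi$ is identifying. In particular, any three quarters of the entries suffice, and for prime $N$ any $N^{q-1-c}$ entries suffice.
\end{thm}

Sampling in the Fourier domain behaves differently.

\begin{thm}\label{thm:C}
Sample entries of $M_q(x)$ independently and uniformly. With probability tending to one, the samples become identifying exactly when every frequency has appeared in a sampled tuple. For fixed real $s$, the probability that $\lceil (N/q)(\log N+s)\rceil$ samples are identifying tends to $\exp(-e^{-s})$.
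\end{thm}

Section~\ref{sec:motivation} compares these statements with earlier work. Theorems~\ref{thm:A} and~\ref{thm:B} follow from one structural result, Theorem~\ref{thm:main}. All our results concern uniqueness; we make no claims about stability or algorithms.

\section{Motivation}\label{sec:motivation}

\subsection{Measurements from a finite set}
A sketch of a spectrum is computed with finitely many digits, and the simplest sketches only add or subtract entries. Generic projections of varieties, used in~\cite{BEK} and studied systematically in~\cite{BGMV}, do not cover this situation. The closest later result is due to Gesmundo, Grosdos and Uschmajew~\cite{GGU}: a point of an $N$-dimensional variety is identified by $N+1$ generic functionals from any irreducible variety not contained in a hyperplane. They point out that finite sets of functionals are excluded. For random coordinates, Kir\'aly and Theran~\cite{KT} guarantee a finite list of candidates, with a sample bound that is at best of order $N\log N$ here. Hamaguchi and Tanigawa~\cite{HT} obtain uniqueness, again with a logarithmic factor, in the related problem of low-rank tensor completion. Specially designed sets of $O(N)$ bispectrum entries are known to suffice~\cite{BBMZS,Sel}, but this says nothing about typical sets.

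We follow the two-stage scheme of~\cite{GGU}: the first $N$ measurements leave finitely many candidates, and the remaining ones eliminate the wrong candidates. The new difficulty is that there may be exponentially many candidates, while a discrete measurement misses each with positive probability.

\subsection{Sampling moments in multi-reference alignment}
Let $y$ be a uniformly random circular shift of $x$, plus independent circularly symmetric complex Gaussian noise. The entries of the moment $\E\,y^{\otimes q}$ are then those of $a_q(x)$, so a set of sampled entries can be estimated without forming the whole tensor. In~\cite[Section 5]{BEK} it is conjectured that $O(N)$ random entries suffice, both for the spectrum and for the moments of multi-reference alignment models. Theorem~\ref{thm:B} proves the second conjecture for the cyclic model, with $(1+o(1))N$ entries. Theorem~\ref{thm:C} disproves the first and supplies the correct count.

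\section{Theory}\label{sec:theory}
The standard facts that we use are collected in Appendix~\ref{app}.

\subsection{Main theoretical result}
Put $X=\hat x/N$ and $\chi_j(n)=e^{2\pi\iota jn/N}$, where $\iota=\sqrt{-1}$. Let $\cH=\C^{\cP}$, with the inner product given by averaging over $\cP$. The functions $\chi_k(p)=\prod_i\chi_{k_i}(p_i)$, $k\in\cK$, form an orthonormal basis of $\cH$, and
\[
F(X):=a_q(x)=\sum_{k\in\cK}X_{k_1}\cdots X_{k_q}\,\chi_k .
\]
Thus every measurement considered above is a linear functional of $F(X)$. The group $\Sigma$ acts by $X_j\mapsto\zeta\chi(j)X_j$, with $\zeta^q=1$ and $\chi$ a character of $G$.

A \emph{twin} is a holomorphic map $\phi$ from a ball in $\C^N$ to $\C^N$ whose derivative is everywhere invertible. One should think of $\phi(X)$ as a candidate competing with $X$. Define
\[
W_\phi=\operatorname{span}_X\{F(\phi(X))-F(X)\},\qquad D_\phi=\{p\in\cP: w(p)=0\text{ for all }w\in W_\phi\}.
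\]
These do not change if we shrink the ball or compose $\phi$ with an element of $\Sigma$. We call $\phi$ \emph{trivial} if $W_\phi=0$.

Set $L=N^\gamma$. We write $a\lesssim b$ if $a\le L^{C}b$, with an exponent $C$ depending only on $q$. Finitely many such exponents occur, and we fix $\gamma=\gamma(q)>0$ so small that every factor $L^C$ is at most $N^{1/100}$. Constants in $O(\cdot)$ depend only on $q$. A twin is \emph{sparse} if there are $g\in\Sigma$ and $B\subset G$ with $|B|\lesssim1$ such that $\phi(X)-gX$ is supported on $B$ for all $X$.

\begin{thm}\label{thm:main}
Let $\phi$ be a twin and let $\delta=|D_\phi|/R$.
\begin{enumerate}
\item[(a)] If $\dim W_\phi\le LN^{q-2}$, then $\phi$ is sparse. If $\phi$ is nontrivial, then $\dim W_\phi\ge N^{q-2}/(2\,q!)$.
\item[(b)] If $\delta\ge1/L$ and $\delta^2>1/\varpi$, then $\phi$ is trivial.
\item[(c)] For each $X$ there is a family, independent of $\phi$, of $\exp(O(N\log N/L))$ polynomial maps to $\C^N$, each of degree at most $q$ in at most $2qN/L$ variables, with the following property. If $\delta\ge1/L$, then for $X$ in a dense open subset of the domain of $\phi$, the point $\phi(X)$ lies in the image of one of these maps.
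\end{enumerate}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}
Modulo $W_\phi$, the map $F$ has the same tangent space at $X$ and at $\phi(X)$. This principle is familiar from global rigidity~\cite{Con}. We use it to show that the derivative of $\phi^{-1}$ is nearly block diagonal in the Fourier basis, and then read off $\phi(X)$ from higher derivatives.

For $I\subset G$, let $E_I\subset\C^N$ be the span of the coordinate vectors $e_j$, $j\in I$, and let
\[
U_I=\operatorname{span}\{\chi_k: k_i\in I\text{ for some }i\}.
\]
Then $\dim U_I\le q|I|N^{q-2}$ and $\partial_jF(X)\in U_{\{j\}}$. For a subspace $W\subset\cH$, let $\kappa(W)$ be the dimension of $\{h:dF_Xh\in W\}$ for generic $X$. Finally, put $s_k=\sum_{\sigma\in S_q}\chi_{\sigma k}$, so that
\begin{equation}\label{eq:der}
\partial_{k_1}\cdots\partial_{k_{q-1}}F(X)=X_{k_q}s_k,\qquad k\in\cK.
\end{equation}

\paragraph{Step 1. A rank estimate.}
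In Steps 1 and 2, expectations involving $X$ are over independent coordinates uniform on the unit circle. Write
\[
v_j=N^{-(q-2)/2}\partial_jF(X)=\sum_{i=1}^qv_{j,i},\qquad
v_{j,i}=N^{-(q-2)/2}\sum_{k\in\cK,\ k_i=j}\Big(\prod_{a\ne i}X_{k_a}\Big)\chi_k .
\]
We have $1\le\|v_j\|\le q$. Distinct monomials are orthonormal, and each occurs at most $q!$ times in $v_{j,i}$. Hence $\E|\langle v_{j,i},w\rangle|^2\le q!N^{2-q}\sum_{k_i=j}|\langle\chi_k,w\rangle|^2$ for $w\in\cH$. So every fixed operator $S$ on $\cH$ satisfies
\begin{equation}\label{eq:cov}
\sum_{j}\E\|Sv_{j,i}\|^2\le q!\,N^{2-q}\|S\|_{\HS}^2 .
\end{equation}
Define $\mu_j(W)=\E\operatorname{dist}(v_j,W)^2$.

\begin{lem}\label{lem:rank}
For every subspace $W$ and every $\eta>0$,
\[
\kappa(W)\le\#\{j:\mu_j(W)<\eta\}+O(\eta^{-2}).
\]
If $|B|\lesssim1$ and $\mu_j(W)\gtrsim1$ for all $j\in B$, then for generic $X$ the vectors $\partial_jF(X)$, $j\in B$, are linearly independent modulo $W$.
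\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $W^\perp$ and let $\Gamma_{jj'}=\langle\Pi v_j,\Pi v_{j'}\rangle$. The frequencies in each monomial of $v_j$ sum to $-j$, so $\E\Gamma$ is diagonal, with entries $\mu_j(W)$.

The vector $\partial_lv_j$ has Fourier coefficients $O(N^{-(q-2)/2})$. They are supported on the $O(N^{q-3})$ tuples having $j$ and $l$ in two different positions, and each tuple occurs for $O(1)$ pairs $(j,l)$. By Cauchy--Schwarz,
\[
\sum_{j,l}|\langle\partial_lv_j,w\rangle|^2=O(\|w\|^2/N)\qquad\text{for all }w\in\cH .
\]
The Poincar\'e inequality on the torus gives
\[
\Var\Gamma_{jj'}\le2\,\E\sum_l\big(|\langle\partial_lv_j,\Pi v_{j'}\rangle|^2+|\langle\partial_lv_{j'},\Pi v_j\rangle|^2\big).
\]
Therefore $\Var\Gamma_{jj'}=O(1/N)$ and $\sum_{j,j'}\Var\Gamma_{jj'}=O(1)$.

Suppose that $\mu_j(W)\ge\eta$ for all $j\in J$. If the principal submatrix $\Gamma_J$ has a kernel of dimension $d$, then $\|\Gamma_J-\E\Gamma_J\|_{\HS}^2\ge d\eta^2$. Thus at some $X$ we have $d\eta^2=O(\min\{1,|J|^2/N\})$. Both claims follow, since the generic rank is at least the rank at any point.
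\end{proof}

\paragraph{Step 2. Two kinds of subspaces.}
Let $\Theta\subset G$ be a subgroup of order $m\lesssim1$. For independent uniform $j_1,j_2,\ldots\in G$, put $I_t=\bigcup_{a\le t}(j_a+\Theta)$. We call $(W,\Theta)$ \emph{tame} if it has the following two properties.
\begin{enumerate}
\item[(T1)] There is $r\lesssim1$ such that, for $t=\lceil(r+1)L\rceil$, we have $\kappa(W+U_{I_t})\le tm+r$ with probability at least $1-1/(2t)$.
\item[(T2)] If $\dim T\lesssim N^{q-2}$, then only $\lesssim N^{q-2}$ tuples $k$ satisfy $s_k\in W+T$.
\end{enumerate}

\begin{lem}\label{lem:small}
If $\dim W\le LN^{q-2}$, then $(W,\{0\})$ is tame.
\end{lem}

\begin{proof}
Let $|I|\lesssim1$ and write $W+U_I=U_I\oplus W'$ orthogonally. For $j\notin I$, the projection of $v_j$ onto $U_I$ has squared norm $O(|I|/N)$. By~\eqref{eq:cov}, the expected squared norms of the projections of the $v_j$ onto $W'$ sum to $O(L)$. So only $O(L)$ indices $j\notin I$ have $\mu_j(W+U_I)<1/2$, and Lemma~\ref{lem:rank} gives (T1) with $r=O(L)$. Property (T2) holds because the $s_k$ belonging to distinct multisets are orthogonal.
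\end{proof}

The second kind of subspace consists of the functions vanishing on a dense subset of $\cP$.

\begin{lem}\label{lem:indep}
Let $D\subset\cP$ have density $\alpha\gtrsim1$, and let $\dim T\lesssim N^{q-2}$. For all but $\lesssim N^{q-2}$ tuples $k$, the $q!$ functions $1_D\chi_{\sigma k}$, $\sigma\in S_q$, are linearly independent modulo $1_DT$.
\end{lem}

\begin{proof}
Let $P$ project onto $1_DT$, and put $\xi=\alpha/(4\,q!)$. Since $P(1_D\chi_k)=P\chi_k$, at most $\dim T/\xi$ tuples have $\|P(1_D\chi_k)\|^2>\xi$. The product $\langle1_D\chi_{\sigma k},1_D\chi_{\tau k}\rangle$ is the Fourier coefficient of $1_D$ at $\tau k-\sigma k$. By Parseval, $\lesssim1$ such coefficients exceed $\xi$ in modulus. For $\sigma\ne\tau$, some coordinate of $\tau k-\sigma k$ is $k_a-k_b$ with $a\ne b$, which is equidistributed because $q\ge3$. So each value of $\tau k-\sigma k$ arises from at most $N^{q-2}$ tuples. After discarding $\lesssim N^{q-2}$ tuples, the Gram matrix of the vectors $(1-P)1_D\chi_{\sigma k}$ is entrywise within $2\xi$ of $\alpha$ times the identity. It is therefore invertible.
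\end{proof}

\begin{lem}\label{lem:dense}
Let $D\subset\cP$ have density $\delta\ge1/L$. There are a subset $D'\subset D$ of density at least $\delta^2/2$ and a subgroup $\Theta$ of order at most $\delta^{-2}$ such that, for the space $W$ of functions vanishing on $D'$, the pair $(W,\Theta)$ is tame and $\mu_j(W)\gtrsim1$ for all $j$.
\end{lem}

\begin{proof}
A \emph{line} in direction $i$ is obtained from a point of $\cP$ by adding an arbitrary $n\in G$ to its $i$-th coordinate. There are $N^{q-2}$ lines in each direction. Since $q\ge3$, lines in different directions share at most one point. A \emph{section} of a set is a nonempty intersection with a line. Through the parameter $n$, we view it as a subset of $G$, defined up to translation.

\emph{Choice of $D'$ and $\Theta$.} Consider pairs consisting of a subgroup $H\subset G$, of index $m$, and a set $D_1\subset D$ each of whose sections lies in a coset of $H$. Choose a pair maximizing $|D_1|\sqrt m$. Then $\delta R\le|D_1|\sqrt m\le R/\sqrt m$, so $m\le\delta^{-2}$ and $|D_1|\ge\delta^2R$. Let $\Theta=\{\theta:\chi_\theta|_H=1\}$, which has order $m$. Put $\beta=\delta^2/(10q)$, and repeatedly delete sections with fewer than $\beta N$ points. Each line is emptied at most once, so the remaining set $D'$ has at least $0.9|D_1|$ points. Property (T2) now follows from Lemma~\ref{lem:indep}.

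For a section $\lambda$ of $D'$, let $\hat\lambda(\theta)$ be the mean of $\chi_\theta$ over $\lambda$, and set
\[
\nu_i(\theta)=\sum_{\lambda\text{ in direction }i}\frac{|\lambda|}{|D'|}\,|\hat\lambda(\theta)|^2 .
\]
Parseval gives $\sum_\theta\nu_i(\theta)\le1/\beta$. With $\varepsilon=\beta^2/(320q)$, we claim that
\begin{equation}\label{eq:gap}
\min_i\nu_i(\theta)\le1-\varepsilon\qquad\text{for every }\theta\notin\Theta .
\end{equation}
Let $b_\lambda$ be the fraction of $\lambda$ on which $\chi_\theta$ differs from its most frequent value, and let $o$ be the order of $\theta$. The number $1-|\hat\lambda(\theta)|^2$ is half the mean of $|\chi_\theta(n)-\chi_\theta(n')|^2$ over $n,n'\in\lambda$. If $o<4/\beta$, distinct values of $\chi_\theta$ are more than $\beta$ apart. If $o\ge4/\beta$, then for each $n$ at most $(\beta o/8+1)N/o\le|\lambda|/2$ points $n'$ satisfy $|\chi_\theta(n)-\chi_\theta(n')|<\beta/4$. In both cases
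\[
1-|\hat\lambda(\theta)|^2\ge\beta^2b_\lambda/64 .
\]
If~\eqref{eq:gap} failed, deleting the points counted by $b_\lambda$ from all sections would remove at most a fifth of $D'$. The remaining sections would lie in cosets of $H\cap\ker\chi_\theta$, whose index is at least $2m$. As $0.9\cdot0.8\cdot\sqrt2>1$, this contradicts maximality.

\emph{Approximate projections.} Let $0\le t\lesssim1$ and $\Lambda=\{\theta:\max_i\nu_i(\theta)\ge N^{-1/4}\}$. Then $0\in\Lambda$ and $|\Lambda|\lesssim N^{1/4}$. So, with probability at least $1-N^{-1/3}$,
\begin{equation}\label{eq:sep}
j_a-j_b\notin\Lambda-\Lambda\qquad\text{for all distinct }a,b\le t .
\end{equation}
Assuming~\eqref{eq:sep}, we shall prove
\begin{equation}\label{eq:mu}
\mu_j(W+U_{I_t})\ge\eta:=\delta^2\varepsilon^2/32\qquad\text{for all }j\notin I_t .
\end{equation}
Since $\eta$ does not depend on $t$, Lemma~\ref{lem:rank} then gives (T1) with $r=O(\eta^{-2})$. The case $t=0$ gives the last assertion of the lemma.

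Let $Q_{i,j}$ project onto the span of the functions $1_\lambda\chi_j(n)$, where $\lambda$ runs over the sections in direction $i$. Call an operator $S$ \emph{negligible} if $\|S\|_{\HS}^2\lesssim N^{q-9/4}$. By~\eqref{eq:cov}, such an operator has $\E\|Sv_{j,i}\|^2\lesssim N^{-1/4}$. For $i\ne i'$, arbitrary $j,j'$, and $a\ne b$,
\[
\|Q_{i,j}Q_{i',j'}\|_{\HS}^2=\sum_{\lambda\cap\lambda'\ne\emptyset}\frac1{|\lambda||\lambda'|}\le\frac{N^{q-3}}{\beta^2},\qquad
\|Q_{i,j_a}Q_{i,j_b}\|_{\HS}^2=\sum_\lambda|\hat\lambda(j_a-j_b)|^2\le\frac{N^{q-9/4}}\beta .
\]
So these products are negligible. Let $Q=\sum_{i,a}Q_{i,j_a}$, and let $P$ project onto its range. Since $\operatorname{rank}Q\le\tr Q$,
\[
\|P-Q\|_{\HS}^2=\tr Q^2-2\tr Q+\operatorname{rank}Q\le\tr Q^2-\tr Q=\sum_{(i,a)\ne(i',b)}\|Q_{i,j_a}Q_{i',j_b}\|_{\HS}^2 .
\]
Thus $P-Q$ is negligible too.

Characters in $\Theta$ are constant on sections, so $1_{D'}U_{I_t}$ lies in the range of $P$. Also $1_{D'}v_{j,i}=Q_{i,j}v_{j,i}$. Consequently, for any direction $i$,
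\[
\operatorname{dist}(v_j,W+U_{I_t})\ge\Big\|\sum_{i'}Q_{i,j}(1-P)Q_{i',j}v_{j,i'}\Big\| .
\]
Replace $P$ by $Q$, and drop every product that involves two directions. This changes only negligible operators, and leaves the vector
\begin{equation}\label{eq:mainterm}
Q_{i,j}\Big(1-\sum_aQ_{i,j_a}\Big)Q_{i,j}v_{j,i}.
\end{equation}
On a section $\lambda$ in direction $i$, it equals $d_\lambda v_{j,i}$, where $d_\lambda=1-\sum_a|\hat\lambda(j-j_a)|^2$.

\emph{Size of the main term.} Let $j\notin I_t$. By~\eqref{eq:sep}, at most one of the differences $j-j_a$ lies in $\Lambda$, and none lies in $\Theta$. By~\eqref{eq:gap}, we can choose $i$ so that the mean of $d_\lambda$ over the points of $D'$ is
\[
1-\sum_a\nu_i(j-j_a)\ge\varepsilon-tN^{-1/4}\ge\varepsilon/2 .
\]
Say $i=q$. Orthogonality of monomials gives
\[
\E|v_{j,q}(p)|^2=\sum_{\sigma\in S_{q-1}}N^{2-q}\sum_{k_1+\dots+k_{q-1}=-j}\ \prod_{a<q}\chi_{k_a}(p_a-p_{\sigma(a)})+O(1/N),
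\]
where the error accounts for tuples with repeated entries. The term of $\sigma$ vanishes unless all the differences $p_a-p_{\sigma(a)}$ are equal. They sum to zero, so for $\sigma\ne1$ this forces $(q-1)(p_a-p_b)=0$ for some $a\ne b$. Hence $\E|v_{j,q}(p)|^2\ge1/2$ outside an $O(1/N)$ fraction of $\cP$. As $|d_\lambda|\le t+1$, Jensen's inequality shows that the expected squared norm of~\eqref{eq:mainterm} is at least
\[
\frac{|D'|}{R}\cdot\frac{\varepsilon^2}{8}-O\big((t+1)^2/N\big).
\]
This proves~\eqref{eq:mu}.
\end{proof}

\paragraph{Step 3. Differentiating a twin.}
Let $(W,\Theta)$ be tame, with $W_\phi\subset W$. For a point $X$, write $Z(I)=\{h:dF_Xh\in W+U_I\}$; this space contains $E_I$. Call $X$ \emph{regular} if $X$ and $Y=\phi(X)$ have no zero coordinates and $\dim Z(I)=\kappa(W+U_I)$ for all $I$. Regular points form a dense open subset of the ball. The next proof begins with a pinning argument, in the spirit of~\cite{ACGM}.

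\begin{lem}\label{lem:pin}
Let $X$ be regular. There are a set $J\subset G$ of density at least $1-1/L$, numbers $a_{j,\theta}$ for $j\in J$ and $\theta\in\Theta$, and a subspace $T$ with $\dim T\lesssim N^{q-2}$, such that every $k\in\cK$ with $k_1,\dots,k_{q-1}\in J$ satisfies
\begin{equation}\label{eq:key}
Y_{k_q}s_k-\sum_{\theta\in\cK\cap\Theta^q}X_{k_q+\theta_q}\Big(\prod_{i<q}a_{k_i,\theta_i}\Big)s_{k+\theta}\ \in\ W+T .
\end{equation}
\end{lem}

\begin{proof}
Take $r,t$ from (T1), and consider the inclusions
\begin{equation}\label{eq:incl}
Z(I_{s-1})+E_{j_s+\Theta}\subset Z(I_s),\qquad s=1,\dots,t .
\end{equation}
A space of dimension at most $tm+r$ meets at most $tm+r$ of the independent spaces $E_{j+\Theta}$ nontrivially. So, outside an event of probability $1/(2t)+t(tm+r)m/N\le1/t$, all the sums in~\eqref{eq:incl} are direct and $\dim Z(I_t)\le tm+r$. In that case at most $r$ inclusions are strict. The expected number of strict inclusions is therefore at most $r+1\le t/L$. Hence, for some $s$ and some realization $I$ of $I_{s-1}$, the set
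\[
J=\{j:Z(I\cup(j+\Theta))=Z(I)+E_{j+\Theta}\}
\]
has density at least $1-1/L$.

Let $T$ be spanned by $U_I$ and the partial derivatives of $F$ at $X$ of orders $1,\dots,q-2$. Let $\psi$ be the local inverse of $\phi$ with $\psi(Y)=X$, and put $V_j=\partial_j\psi(Y)$. The map $F-F\circ\psi$ takes values in $W$. Differentiating once gives $dF_XV_j\in W+U_{\{j\}}$. Thus, for $j\in J$, there are numbers $a_{j,\theta}$ with
\[
V_j\in\sum_{\theta\in\Theta}a_{j,\theta}e_{j+\theta}+Z(I).
\]
Differentiating $q-1$ times and using~\eqref{eq:der} gives
\[
Y_{k_q}s_k-d^{q-1}F_X(V_{k_1},\dots,V_{k_{q-1}})\in W+T .
\]
By regularity, $\dim Z(I)$ is constant near $X$. So every $h\in Z(I)$ extends to a local holomorphic vector field with $dF_{X'}h(X')\in W+U_I$. Differentiating this $q-2$ times shows that $d^{q-1}F_X(h,\cdot,\dots,\cdot)$ takes values in $W+T$. We may therefore replace each $V_j$ by $\sum_\theta a_{j,\theta}e_{j+\theta}$, and~\eqref{eq:der} yields~\eqref{eq:key}.
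\end{proof}

\begin{lem}\label{lem:sparse}
If $W_\phi\subset W$ and $(W,\{0\})$ is tame, then $\phi$ is sparse.
\end{lem}

\begin{proof}
Let $X$ be regular. By~\eqref{eq:key}, if $k_1,\dots,k_{q-1}\in J$ and $s_k\notin W+T$, then
\begin{equation}\label{eq:mult}
Y_{k_q}/X_{k_q}=u(k_1)\cdots u(k_{q-1}),
\end{equation}
where $u(j)=a_{j,0}$ if this number is defined and nonzero, and $u(j)=1$ otherwise. Let $B$ be the set of $j$ for which more than a $1/L$ fraction of the tuples with $k_q=j$ satisfy $s_k\in W+T$. By (T2), $|B|\lesssim1$. Given $k_q$, each other entry of $k$ is uniform. So for $j\notin B$, equation~\eqref{eq:mult} holds for all but a $q/L$ fraction of the tuples with $k_q=j$. By Lemma~\ref{lem:blr}, $u$ is a constant multiple of a character outside $o(N)$ points. For each $j\notin B$, choose a tuple with $k_q=j$ that satisfies~\eqref{eq:mult} and whose other entries avoid these points. We obtain a number $\zeta$ and a character $\chi$ with
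\[
Y_j=\zeta\chi(j)X_j\qquad\text{for all }j\notin B .
\]

Shrink the ball so that no coordinate of $X$ vanishes. For each of the finitely many pairs $(B,\chi)$, the existence of such a $\zeta$ is a closed analytic condition on $X$. So one pair works on the whole ball, with $\zeta=\zeta(X)$ holomorphic. Now $F(Y)-\zeta^qF(X)\in U_B$, whence $(\zeta^q-1)F(X)\in W+U_B$. If $\zeta^q\not\equiv1$, then $F$ maps an open set into $W+U_B$. By~\eqref{eq:der} this space then contains every $s_k$, contrary to (T2). So $\zeta$ is a constant $q$-th root of unity.
\end{proof}

\paragraph{Step 4. Conclusion.}
(a) The first assertion follows from Lemmas~\ref{lem:small} and~\ref{lem:sparse}. For the second we may thus assume that $\phi$ is sparse, with $g=1$. Choose $j\in B$ with $\phi(X)_j\not\equiv X_j$. At least $N^{q-2}/2$ tuples $(j,k_2,\dots,k_q)\in\cK$ have $k_2,\dots,k_q\notin B$. The corresponding coefficients of $F(\phi(X))-F(X)$ are
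\[
(\phi(X)_j-X_j)X_{k_2}\cdots X_{k_q}.
\]
At least $N^{q-2}/(2\,q!)$ of these functions are linearly independent, which gives the bound on $\dim W_\phi$.

(b) Apply Lemma~\ref{lem:dense} to $D_\phi$, so that $W_\phi\subset W$. The order of $\Theta$ divides $N$ and is at most $\delta^{-2}<\varpi$. Hence $\Theta=\{0\}$ and $\phi$ is sparse. We may take $g=1$. With $z=\phi(X)-X$, Taylor's formula gives
\[
\sum_{j\in B}z_j\,\partial_jF(X)\in W+U',
\]
where $U'$ is spanned by the $\chi_k$ with at least two entries in $B$, counted with multiplicity. Since $\dim U'\lesssim N^{q-3}$, inequality~\eqref{eq:cov} gives $\mu_j(W)-\mu_j(W+U')\lesssim1/N$. So $\mu_j(W+U')\gtrsim1$, and the second part of Lemma~\ref{lem:rank} forces $z=0$.

(c) Apply Lemma~\ref{lem:dense} to $D_\phi$, and Lemma~\ref{lem:pin} at a regular point $X$. The characters $\chi_\theta$, $\theta\in\cK\cap\Theta^q$, have $m^{q-1}$ joint level sets in $\cP$. So they are all constant on some $D''\subset D'$ of density $\gtrsim1$. Fix $p\in D''$. On $D''$ we have $s_{k+\theta}=\sum_\sigma\chi_{\sigma\theta}(p)\chi_{\sigma k}$. Restrict~\eqref{eq:key} to $D''$, and use Lemma~\ref{lem:indep} to compare the coefficients of $\chi_k$. For all but a $q/L$ fraction of $k\in\cK$, we get
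\begin{equation}\label{eq:param}
Y_{k_q}=\sum_{\theta\in\cK\cap\Theta^q}\chi_\theta(p)\,X_{k_q+\theta_q}\prod_{i<q}a_{k_i,\theta_i}.
\end{equation}
Put $n=\lceil\sqrt N\rceil$, and write each $z\in\{0,\dots,N-1\}$ as $z_1+nz_2$ with $0\le z_1,z_2<n$. For $b\in G^{q-1}$ let
\[
k(z)=\Big(b_1+z_1,\ b_2+nz_2,\ b_3,\dots,b_{q-1},\ -z-\sum_ib_i\Big).
\]
If $b$ is uniform, so is each $k(z)$. Hence for some $b$, equation~\eqref{eq:param} holds at $k(z)$ for all but $qN/L$ values of $z$. The last entry of $k(z)$ runs once through $G$, while the other entries take at most $2n+q$ values. So $Y$ is a polynomial function, of degree less than $q$, of its exceptional coordinates and of at most $(2n+q)L^2$ numbers $a_{j,\theta}$. Given $X$, this polynomial map is specified by $\Theta$, $p$, $b$ and the exceptional set. There are $\exp(O(N\log N/L))$ such choices. \qed

\subsection{Proof of Theorem~\ref{thm:A}}
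A row of $A$ annihilates a fixed $d$-dimensional subspace of $\cH$ with probability at most $\rho^d$. Indeed, on this event some $d$ of its entries are determined by the others (an observation of Odlyzko~\cite{Odl}). Put $\omega=\rho^{N^{q-2}/(2\,q!)}$.

By Lemma~\ref{lem:flow} and Theorem~\ref{thm:main}(a), each of the first $N$ rows raises the rank, as defined in the appendix, except with probability $\omega$. Condition on $N$ rows of rank $N$, and let $\phi_1,\dots,\phi_d$, with $d\le q^N$, be the twins of Lemma~\ref{lem:fiber}.

Fix a point $X$ in their domain. If $\phi_a$ is sparse, then $\phi_a(X)$ lies in an affine space $gX+E_B$ with $|B|\le b$, where $b\lesssim1$. There are at most $qN^{b+2}$ such spaces. By B\'ezout's inequality, each contains at most $q^b$ points of the finite fiber through $X$. So at most $e^{\sqrt N}$ of the $\phi_a$ are sparse. Row $N+1$ annihilates $W_{\phi_a}$ with probability at most $\omega$ if $\phi_a$ is nontrivial, and at most $\rho^{LN^{q-2}}\le\omega^L$ if $\phi_a$ is not sparse. By Lemma~\ref{lem:fiber}, the failure probability is at most
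\[
(N+e^{\sqrt N})\,\omega+\min\{1,q^N\omega^L\}\le\big(N+e^{\sqrt N}+q^{N/L}\big)\,\omega .
\]
This is the stated bound, for a suitable $c>0$. \qed

\subsection{Proof of Theorem~\ref{thm:B}}
For (b), take $c\le\gamma$ and let $D$ be the given set. By Theorem~\ref{thm:main}(b), no nontrivial twin has $D\subset D_\phi$. So the entries in $D$ have rank $N$ by Lemma~\ref{lem:flow}, and they are identifying by Lemma~\ref{lem:fiber}.

For (a), note that Theorem~\ref{thm:main}(b) gives
\begin{equation}\label{eq:dist}
|D_\phi|<3R/4\qquad\text{for every nontrivial twin }\phi .
\end{equation}
Also, by Lemmas~\ref{lem:rank} and~\ref{lem:dense}, there is an integer $r_0\lesssim1$ such that every set of entries of density at least $1/L$ has rank at least $N-r_0$.

First we sample until the rank is $N$. While the rank is below $N-r_0$, the entries that would not raise it have density below $1/L$. While it is below $N$, they have density below $3/4$, by Lemma~\ref{lem:flow} and~\eqref{eq:dist}. Let $\Delta$ be the total number of samples that fail to raise the rank. Comparison with geometric random variables gives
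\[
\E\,(9/8)^\Delta\le(1+1/L)^N2^{r_0}.
\]
So $\Delta\le N/\log N$, except with probability $\exp(-\Omega(N/\log N))$.

Apply Lemma~\ref{lem:fiber} to the $N$ samples that raised the rank, and let $f$ be their measurement map. Call $\phi_a$ \emph{dense} if $|D_{\phi_a}|\ge R/L$. Choose $X$ at which Theorem~\ref{thm:main}(c) applies to all dense $\phi_a$. For each map $\Psi$ in that family, the set $\{f\circ\Psi=f(X)\}$ has at most $(q^2)^{2qN/L}$ irreducible components. The map $\Psi$ is constant on each component, because the fiber of $f$ is finite. Hence there are only $\exp(O(N\log N/L))$ dense twins.

Now draw $n=\lceil2N\log q/\log L\rceil=O(N/\log N)$ further samples. By~\eqref{eq:dist}, the probability that all of them lie in $D_{\phi_a}$ for some nontrivial $\phi_a$ is at most
\[
q^NL^{-n}+\exp(O(N\log N/L))\,(3/4)^n=\exp(-\Omega(N/\log N)).
\]
Lemma~\ref{lem:fiber} completes the proof. \qed

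\subsection{Proof of Theorem~\ref{thm:C}}
This argument is independent of Theorem~\ref{thm:main}. The statement is analogous to hitting-time results for the integral homology of random complexes~\cite{LP}. We use repeatedly that the entries of a uniform $k\in\cK$ are pairwise independent and uniform.

Let $\tau$ be the first time at which every frequency has appeared. Before time $\tau$ some Fourier coefficient is unconstrained, so the samples are not identifying. One sample meets a fixed set of $r$ frequencies with probability $qr/N+O_r(N^{-2})$. After $\lceil(N/q)(\log N+s)\rceil$ samples, the $r$-th factorial moment of the number of missing frequencies therefore tends to $e^{-rs}$. So this number is asymptotically Poisson with mean $e^{-s}$.

Let $\cG_K$ be the group of functions $u:G\to\C^*$ with $\prod_iu(k_i)=1$ for each of the first $K$ samples $k$. It contains $\Sigma=\{\zeta\chi\}$. If $X$ has no zero coordinates, the signals sharing its first $\tau$ samples are exactly the $uX$ with $u\in\cG_\tau$. It remains to show that $\cG_\tau=\Sigma$ with probability tending to one.

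\emph{Linearly many samples determine most frequencies.} Put $\eta=1/(100q)$. Consider the sublattice of $\Z^N$ generated by the vectors $e_{k_1}+\dots+e_{k_q}$ of the samples. An increase in its rank multiplies its covolume by at most $q$, and any other enlargement divides the covolume by at least $2$. The covolume is always at least $1$, so there are at most $N(1+\log_2q)$ enlargements. If some $u\in\cG_K$ violates at least an $\eta$ fraction of all the equations, the next sample enlarges the lattice with probability at least $\eta$. So for a suitable $K_1=O(N)$, with probability tending to one, $\cG_{K_1}$ contains no such $u$. Assume this event.

By Lemma~\ref{lem:blr}, each $u\in\cG_{K_1}$ agrees with some $\zeta\chi$ outside $2\eta N$ frequencies. Since $\eta+2q\eta<1$, some satisfied equation avoids these frequencies, so $\zeta^q=1$. Distinct elements of $\Sigma$ agree on at most $N/2$ frequencies, and $6\eta<1/2$. It follows that the elements of $\cG_{K_1}$ that differ from $1$ in at most $2\eta N$ places form a subgroup $\cG^0$, and that $\cG_{K_1}=\Sigma\cG^0$. Let $B$ be the set of frequencies at which some element of $\cG^0$ differs from $1$, and choose one such element for each $j\in B$. The product of a uniformly random subfamily differs from $1$ at each $j\in B$ with probability at least $1/2$. Hence $|B|\le4\eta N$.

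\emph{The remaining frequencies.} Say that a sample \emph{fixes} $j\in B$ if one of its entries is $j$ and the other $q-1$ lie outside $B$. These events are disjoint for different $j$, and each has probability at least $0.96q/N$. Let $K_2=K_1+\lceil0.9(N/q)\log N\rceil$, and let $B_1\subset B$ be the set of frequencies not fixed by samples $K_1+1,\dots,K_2$. Conditionally on the first $K_1$ samples and on any one further sample,
\[
\Pr(j\in B_1)\le N^{-0.8},\qquad\Pr(j,j'\in B_1)\le N^{-1.6}\quad(j\ne j').
\]
A sample has a repeated entry with probability $O(1/N)$. So, among the first $N\log N$ samples, the expected number having two positions in $B_1$ is $O(N^{-0.6}\log N)$. With probability tending to one there is no such sample, and $K_2\le\tau\le N\log N$.

Take $u\in\cG_\tau$. After multiplication by an element of $\Sigma$, it equals $1$ outside $B$, and hence outside $B_1$. Each $j\in B_1$ occurs in one of the first $\tau$ samples, as its only entry in $B_1$. Therefore $u(j)=1$. \qed

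\subsection{Example}
The prime factors of $N$ must play a role in Theorem~\ref{thm:B}(b). Let $N$ be composite, and let $D$ consist of the $p$ whose coordinates are all congruent modulo $\varpi$. This set has density $\varpi^{1-q}$. Shift the restriction of $x$ to one residue class modulo $\varpi$ by $\varpi$ positions, and leave the other classes in place. This preserves every entry in $D$ but changes the orbit of a generic signal. Theorem~\ref{thm:main}(c) controls such ambiguities, which is why Theorem~\ref{thm:B}(a) needs no arithmetic condition on $N$.

\section{Future studies}
Our proofs use the Fourier structure of the cyclic group. We do not know discrete analogues of the general theorem of~\cite{BEK} for other group actions, such as those arising in cryo-EM. The term $N/\log N$ in Theorem~\ref{thm:B} comes from a union bound over $q^N$ candidates, and we expect that it can be removed.

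\begin{conj}
Choose $N+1$ entries of $a_q(x)$ uniformly at random, subject to no two being related by a permutation of the $q$ indices. Then they are identifying with probability tending to one.
\end{conj}

\appendix
\section{Required definitions and results}\label{app}
We use B\'ezout's inequality in the following form~\cite{HeS}: the common zero set of any family of polynomials of degree at most $d\ge1$ in $n$ complex variables has at most $d^n$ irreducible components. The next lemma is a version of the linearity test of Blum, Luby and Rubinfeld~\cite{BLR}.

\begin{lem}\label{lem:blr}
Let $u,w:G\to\C^*$, $n\ge2$ and $\eta<1/6$. Suppose that $u(k_1)\cdots u(k_n)=w(k_1+\dots+k_n)$ outside an $\eta$ fraction of $G^n$. Then $u$ is a constant multiple of a character outside at most $2\eta N$ points.
\end{lem}

\begin{proof}
Fix $d\in G$. Adding $d$ to $k_1$ or to $k_2$ shows that $u(k_1+d)/u(k_1)=u(k_2+d)/u(k_2)$ with probability at least $1-2\eta$. So $u(j+d)/u(j)$ takes one value $\chi(d)$ for at least a $1-2\eta$ fraction of $j$. Since $6\eta<1$, a union bound gives $\chi(d+d')=\chi(d)\chi(d')$. By averaging, some $j$ satisfies $u(j+d)=u(j)\chi(d)$ for at least a $1-2\eta$ fraction of $d$.
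\end{proof}

The case $\eta=0$ gives the classical fact that $F(Y)=F(X)$ implies $Y\in\Sigma X$ when $X$ has no zero coordinates.

The \emph{rank} of a list of functionals $\ell_i$ on $\cH$ means the generic rank of the Jacobian of the polynomials $\ell_i\circ F$.

\begin{lem}\label{lem:flow}
If a list of functionals has rank below $N$, there is a nontrivial twin $\phi$ such that every functional whose addition does not raise the rank annihilates $W_\phi$.
\end{lem}

\begin{proof}
Choose a nonzero polynomial vector field $h$ in the kernel of the Jacobian. If $\ell$ does not raise the rank, then $\ell\circ F$ is constant along $h$. Take $X_0$ with no zero coordinates and $h(X_0)\ne0$, and let $\phi$ be the flow of $h$ near $X_0$ for a short positive time. Then $\phi(X_0)$ is not in the finite set $\Sigma X_0$, so $\phi$ is nontrivial.
\end{proof}

\begin{lem}\label{lem:fiber}
Let $\ell_1,\dots,\ell_N$ have rank $N$, and put $f=(\ell_i\circ F)_i$. There are twins $\phi_1,\dots,\phi_d$ on a common ball, with $d\le q^N$, such that the points $\phi_a(X)$ are distinct and form the fiber $f^{-1}(f(X))$. A larger list of functionals is identifying if, for each nontrivial $\phi_a$, one of its members does not annihilate $W_{\phi_a}$.
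\end{lem}

\begin{proof}
The dominant map $f:\C^N\to\C^N$ is an unramified finite covering over a nonempty Zariski open set, and its degree is at most $q^N$ by B\'ezout's inequality. Composing $f$ with its local inverses gives the $\phi_a$. Under the last hypothesis, for $X$ in a nonempty open subset of the ball, the larger list separates $X$ from $\phi_a(X)$ for every nontrivial $\phi_a$. It thus determines $F(X)$, and hence $\Sigma X$ if $X$ has no zero coordinates. By Chevalley's theorem, the set of signals whose orbit is not determined is constructible. It misses a nonempty Euclidean open set, so it lies in a proper algebraic subset.
\end{proof}

\end{document}
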